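# Decentralized set-valued state estimation for Lipschitz systems under small disturbances: Entropy and dimension bounds for memoryless sensors

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask how many symbols are needed to estimate the state of a disturbed system by intersecting the set-valued estimates obtained from several memoryless sensors. The system is an autonomous Lipschitz map on a compact subset of $\mathbb R^n$ with topological entropy $h$. The alphabets are fixed, while the sensors and the admissible sizes of the disturbances and of the initial set may depend on the required accuracy. The product of the alphabet sizes must be at least $2^h$. We prove that any alphabets whose product exceeds $2^h$ suffice for every accuracy, provided that the periodic points of each period form a totally disconnected set. If these sets have dimension at most $d$, an additional factor $16(d+1)^6$ per sensor suffices. For a fixed number of sensors, a factor growing at least linearly in $d$ is sometimes necessary. In particular, one static sensor with polynomially many symbols can track $n$ slowly drifting coordinates.

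## I. Introduction

In symbolic state estimation, a continuous state is observed through a fixed finite partition, and the estimator computes all states compatible with the observed symbols [2]. Bajcinca and Kouhi [1] proposed to distribute this computation. The signal space is decomposed into smaller ones, each drives its own estimator, and the results are intersected. They showed that certain injectivity properties of the transition relation make the intersection exact, and they left the optimal construction of the decomposition open. Disturbances generally destroy these injectivity properties. We therefore prescribe an accuracy instead of exactness, and ask how small the local signal spaces can be when the sensors may be designed freely.

For a coder with memory and a clock, the answer is the data-rate theorem: the critical rate is the topological entropy $h$. See Savkin [3], Matveev and Pogromsky [4], and Kawan and Yüksel [5, Thm. III.1]. A partition has neither memory nor a clock. Small partitions are provided by the generator theorems of Krieger [6], Avni and Weiss [7], and Burguet and Downarowicz [8]. These theorems concern exact orbits and exact readings, and their decoders may use future symbols. In our problem the estimate is causal, a trajectory may stay on a cell boundary indefinitely, and small disturbances may accumulate into a large drift. The elementary remedy is a fine grid with periodic labels, which needs exponentially many symbols in the state dimension even when $h=0$.

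This article proves a data-rate theorem for memoryless sensors with intersected estimates. It covers every autonomous Lipschitz map on a compact subset of $\mathbb R^n$, for sufficiently small disturbances and initial sets. The rate $h$ can be divided among the sensors at will. There is no overhead if the periodic points of each period form a totally disconnected set. If these sets have dimension at most $d$, the overhead is at most $6\log_2(d+1)+4$ bits per sensor. For a fixed number of sensors, this logarithmic order is optimal in the worst case. We know of no earlier bound of either kind for memoryless sensors under disturbances.

Several of our tools are borrowed. Describing the future orbit in advance is the device of [4], [5]. Markers go back to Krieger [9], and boundaries in general position along orbits to Kulesza [10] and Lindenstrauss [11]; see also Gutman [12]. We also use Linial's colour reduction by polynomials [13], Ostrand's covers [14], and constant-weight codes for detecting one-sided errors. The main new steps are a cover that detects slow drift with polynomially many symbols, and a static code that repairs the losses caused by its own cell boundaries.

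Section II fixes the model. Section III derives the necessary conditions, develops the two constructions, and combines them in Theorem 2. Section IV discusses the limits of the results.

## II. Preliminaries

### A. Notation & conventions

Logarithms have base 2, and $|\cdot|$ denotes the Euclidean norm or the cardinality. Intervals of times consist of integers. States are written $\xi,\eta,\zeta$, and $\xi_t:=f^t(\xi)$ denotes an exact orbit. The *multiplicity* of a cover is the largest number of its members containing one point. A *continuum* is a nonempty compact connected set, and $\dim$ is the covering dimension. A compact subset of $\mathbb R^e$ has dimension at most $e$. A nonempty compact metric space has dimension zero exactly when it is totally disconnected.

We use the following facts about a compact metric space $Y$; see [14]–[16].

**(F1)** The members of a finite open cover can be shrunk to closed sets that still cover $Y$. If $\dim Y\le e$, the shrunken cover can be given multiplicity at most $e+1$. Conversely, $\dim Y\le e$ if there are open covers of multiplicity at most $e+1$ and arbitrarily small mesh.

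**(F2)** (Ostrand.) Let $\dim Y\le e$. For every open cover and every $m\ge e+1$, there are $m$ finite families of pairwise disjoint open sets, each set contained in a member of the cover, such that any $e+1$ of the families together cover $Y$.

**(F3)** A Hausdorff limit of continua, or of finite sequences whose step lengths tend to zero, is a continuum. If a continuum contains the centre of a closed ball but is not contained in the ball, then it has a subcontinuum inside the ball joining the centre to the bounding sphere. If all components of $Y$ have diameter at most $\varepsilon$, then $Y$ is a finite disjoint union of closed sets of diameter less than $2\varepsilon$.

We also need an arithmetic observation.

**(F4)** Let $m\ge1$ and $z\ge4$. By Bertrand's postulate there is a prime $Q$ between $\max(m^{1/3},z)$ and twice this number. There are then $m$ distinct polynomials $\pi_1,\dots,\pi_m$ of degree at most two over $\mathbb F_Q$, and any two of them agree at no more than two points. Moreover, $m\le Q^2$ implies $m\le4z^2$, since it gives $m\le 4z^2$ or $m\le4m^{2/3}$.

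### B. Systems & sensors

Throughout, $X\subset\mathbb R^n$ is nonempty and compact, and $f:X\to X$ has a Lipschitz constant $\Lambda\ge1$. The map need not be injective. It may be the sampled flow of a Lipschitz vector field on an invariant set. A finite set of modes can be included in $X$ as long as $f$ remains Lipschitz.

Let $s(t,\varepsilon)$ be the largest number of states whose orbits are pairwise more than $\varepsilon$ apart at some time in $[0,t-1]$. The topological entropy is

$$h:=\lim_{\varepsilon\to0}\limsup_{t\to\infty}\tfrac1t\log s(t,\varepsilon).$$

Hence, for $h'>h$ and $\varepsilon>0$, there are a constant $C$ and open covers $\mathcal O_t$ of $X$, $t\ge1$, with

$$|\mathcal O_t|\le C\,2^{h't},\qquad |\xi_j-\eta_j|<\varepsilon\quad(\xi,\eta\in O\in\mathcal O_t,\ 0\le j<t).\tag{1}$$

Write $\operatorname{Fix}(f^j)$ for the fixed point set of $f^j$, and put

$$d:=\max_{j\ge1}\dim\operatorname{Fix}(f^j)\le n,$$

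with $d:=0$ if there are no periodic points.

A *sensor* is a map $g:X\to V$ into a finite set, and its fibres are its *cells*. Given $\delta>0$, a symbol $\theta$ is a *possible reading* at $\xi$ if $\operatorname{dist}(\xi,g^{-1}(\theta))\le\delta$. A *$\delta$-trajectory* is a sequence $x$ in $X$ with $|x(t+1)-f(x(t))|\le\delta$.

Sensors $g_k:X\to V_k$, $k=1,\dots,p$, define a state machine $P=(X,W,\Delta,X_0)$ as in [1]. Here $W=V_1\times\dots\times V_p$, and $(\xi,(\theta_1,\dots,\theta_p),\xi')\in\Delta$ if $|\xi'-f(\xi)|\le\delta$ and each $\theta_k$ is a possible reading of $g_k$ at $\xi$. Thus every sensor has its own measurement error. The coordinate projections $W\to V_k$ form a consistent decomposition of the signal space.

### C. State sets

Let $w=(v_1,\dots,v_p)$ be an external signal. The *monolithic estimate* $\chi(w|_{[0,t]})$ consists of the endpoints $y(t)$ of all $\delta$-trajectories that start in $X_0$ and admit the readings $w|_{[0,t]}$. The *local estimate* $\chi_k(v_k|_{[0,t]})$ is defined in the same way, using only sensor $k$. The decentralized estimate is their intersection, and

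$$\chi(w|_{[0,t]})\subseteq\bigcap_{k=1}^p\chi_k(v_k|_{[0,t]}).\tag{2}$$

*Definition 1:* The sensors are *$\varepsilon$-accurate* if there is $\delta>0$ with the following property. For every $X_0$ of diameter at most $\delta$, every $\delta$-trajectory $x$ starting in $X_0$, every signal $w$ that it admits, and every $t\ge0$, the right-hand side of (2) lies within distance $\varepsilon$ of $x(t)$. The sizes $(q_1,\dots,q_p)$ are *sufficient* if, for every $\varepsilon>0$, there are $\varepsilon$-accurate sensors with $|V_k|=q_k$.

*Example 1:* Let $\Lambda_\infty$ be a Lipschitz constant of $f$ for the maximum norm. Label the cubes of a fine grid by their integer coordinates modulo $\lfloor\Lambda_\infty\rfloor+2$. Suppose that two perturbed states lie in the same cube. For small $\delta$, the cube coordinates of their successors differ by at most $\lfloor\Lambda_\infty\rfloor+1$, so equal labels again imply equal cubes. Hence one sensor with $(\lfloor\Lambda_\infty\rfloor+2)^n$ symbols is sufficient. For the identity map this number is $3^n$. ∎

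## III. Decentralized computation

### A. Necessary signal space sizes

There are two obstructions to small alphabets. The first is the usual entropy count. The second is an invisible drift along a continuum of periodic points.

*Theorem 1:* If $(q_1,\dots,q_p)$ is sufficient, then

$$\prod_{k=1}^pq_k\ge2^h,\qquad \sum_{k=1}^p(q_k-1)\ge\frac{\dim\operatorname{Fix}(f^j)}{j}\quad(j\ge1).\tag{3}$$

Both conditions remain necessary if only the monolithic estimate is required to be accurate.

*Proof:* By (2), it suffices to treat the monolithic estimate. Fix $\varepsilon$, accurate sensors, and the corresponding $\delta$. Cover $X$ by $m$ sets of diameter at most $\delta$. Two exact orbits that start in the same set and produce the same symbols stay within $\varepsilon$ of each other. Thus $s(t,\varepsilon)\le m\prod_kq_k^t$, which proves the first inequality.

Put $Y=\operatorname{Fix}(f^j)$ and $e=j\sum_k(q_k-1)$. Let $\phi_k(\xi)$ be the probability vector on $V_k$ with entries proportional to

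$$\max\{0,\ \delta-\operatorname{dist}(\xi,g_k^{-1}(\theta))\}.$$

The map $\Phi(\xi)=(\phi_k(\xi_i))_{1\le k\le p,\,0\le i<j}$ sends $Y$ continuously into an affine space of dimension $e$.

Let $\Gamma$ be a component of a fibre of $\Phi$. The orbits of all points of $\Gamma$ admit a common $j$-periodic signal. Any $\xi,\eta\in\Gamma$ are joined by a finite sequence in $\Gamma$ with steps at most $\delta$. A $\delta$-trajectory can take one such step per period while admitting that signal. It is therefore indistinguishable from the exact orbit of $\xi$, and accuracy gives $|\xi-\eta|\le\varepsilon$.

By (F3), each fibre of $\Phi$ has a neighbourhood that is a disjoint union of open sets of diameter less than $3\varepsilon$. By compactness, this neighbourhood contains the preimage of a neighbourhood of the corresponding value. Refine the resulting cover of $\Phi(Y)$ to an open cover of multiplicity at most $e+1$, pull it back, and split each member into its disjoint parts. This gives an open cover of $Y$ with multiplicity at most $e+1$ and mesh at most $3\varepsilon$. Since $\varepsilon$ is arbitrary, (F1) yields $\dim Y\le e$. ∎

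The ratio in (3) also occurs in the embedding theory of dynamical systems [12].

### B. Blocking covers

We next show that slow drift can be detected with few symbols. Define

$$\kappa(0):=1,\qquad\kappa(d):=16(d+1)^6\quad(d\ge1).$$

*Lemma 1:* Let $Y\subset\mathbb R^n$ be compact with $\dim Y\le d$, and let $\varepsilon>0$. There are a closed cover $\{C_a\}$ of $Y$ with at most $\kappa(d)$ members and a number $\beta>0$ with the following property. Suppose that sequences $x(0),\dots,x(i)$ and $y(0),\dots,y(i)$ in $\mathbb R^n$ satisfy:

(i) $|x(0)-y(0)|\le\varepsilon/2$;

(ii) all steps of both sequences have length at most $\beta$;

(iii) for each $1\le j\le i$, the points $x(j)$ and $y(j)$ lie within $\beta$ of a common $C_a$.

Then $|x(i)-y(i)|<\varepsilon$.

*Proof:* Give $Y\times Y$ the maximum of the two coordinate distances. Call a continuum in $Y\times Y$ a *crossing* if it meets both $\{|\xi-\eta|\le\varepsilon/2\}$ and $\{|\xi-\eta|\ge\varepsilon\}$. Call a finite closed cover *blocking* if $\bigcup_aC_a\times C_a$ contains no crossing.

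A blocking cover has the stated property for some $\beta$. Otherwise, counterexamples with $\beta\to0$ would have a crossing as a Hausdorff limit, by (F3). For the same reason, sufficiently small closed neighbourhoods of the members of a blocking cover form a blocking cover.

If $d=0$, the cover $\{Y\}$ is blocking, since all continua in $Y\times Y$ are points. Let $d\ge1$. Covers of mesh at most $\varepsilon/2$ are blocking, so there is a blocking cover $C_1,\dots,C_m$ with $m$ minimal. After enlarging it slightly and applying (F1), we may assume that its multiplicity is at most $d+1$. Choose $0<\lambda<\varepsilon/8$ so that the closed $\lambda$-neighbourhoods $C_a^+$ in $Y$ are still blocking and still have multiplicity at most $d+1$.

Apply (F4) with $z=2(d+1)^3$. Put $t=2(d+1)^2$, so that $Q>dt$. We first construct a closed cover $(I_u)_{u\in\mathbb F_Q}$ of $Y$ such that

$$\text{connected subsets of }\bigcup_{u\in\tau}I_u\text{ have diameter less than }\lambda\quad(|\tau|\le t).\tag{4}$$

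Use (F2) to obtain one family of disjoint open sets of diameter less than $\lambda$ for each $\tau\subseteq\mathbb F_Q$ with $|\tau|\le t$. Let $\Omega_\tau$ be the union of that family. A point of $Y$ lies outside at most $d$ of the sets $\Omega_\tau$. Since $Q>dt$, some $u$ belongs to none of the corresponding sets $\tau$. Hence the open sets $\bigcap_{\tau\ni u}\Omega_\tau$ cover $Y$. Any closed shrinking $(I_u)$ satisfies (4).

Now define a new closed cover by

$$C'_{u,v}:=I_u\cap\bigcup_{a:\ \pi_a(u)=v}C_a\qquad(u,v\in\mathbb F_Q).$$

Suppose that a crossing $\Gamma$ lies in $\bigcup_{u,v} C'_{u,v}\times C'_{u,v}$. Since $\{C_a^+\}$ is blocking, $\Gamma$ contains a pair $(\xi,\eta)$ for which

$$S=\{a:\xi\in C_a^+\},\qquad S'=\{a:\eta\in C_a^+\}$$

are disjoint. Let $\tau$ be the set of all $u$ with $\pi_a(u)=\pi_{a'}(u)$ for some $a\in S$ and $a'\in S'$. Then $|\tau|\le2(d+1)^2=t$.

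The diameter of $\Gamma$ is at least $\varepsilon/4$. By (F3), it has a subcontinuum $\Gamma'$ in the closed $\lambda$-ball about $(\xi,\eta)$ joining the centre to the sphere. Take $(\xi',\eta')\in\Gamma'$, with both points in $C'_{u,v}$. Then $\xi'\in C_a$ and $\eta'\in C_{a'}$ for some $a,a'$ with $\pi_a(u)=v=\pi_{a'}(u)$. Necessarily $a\in S$ and $a'\in S'$, so $u\in\tau$.

Both projections of $\Gamma'$ therefore lie in $\bigcup_{u\in\tau}I_u$. One of them has diameter at least $\lambda$, contradicting (4). Thus the new cover is blocking. Minimality gives $m\le Q^2$, and (F4) gives $m\le16(d+1)^6$. ∎

*Example 2:* Let $f$ be the identity on $[0,1]^n$, so that the state consists of $n$ disturbed integrators. Here $h=0$, but Theorem 1 shows that one sensor needs at least $n+1$ symbols. By Lemma 1, $16(n+1)^6$ symbols suffice, in place of the $3^n$ of Example 1.

With $p$ sensors of equal size $q$, apply the lemma to $p$ groups of coordinates. The least sufficient $q$ then satisfies

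$$1+n/p\le q\le16(\lceil n/p\rceil+1)^6 .$$

Thus one sensor needs $\Theta(\log n)$ bits, whereas separate sensors with bounded alphabets need $\Omega(n)$ bits in total. ∎

### C. Clocks without memory

Away from periodic points, the state itself can serve as a clock. The next three lemmas provide the parts of such a clock. Given $L\ge1$, call a set $A\subseteq X$ *free* if $A\cap f^{-j}(A)=\emptyset$ for $1\le j\le L$. Sufficiently small neighbourhoods of a closed free set are free.

The first lemma is a quantitative relative of van Douwen's colouring theorem [17]. Its polynomial dependence on $L$ will be essential.

*Lemma 2:* A compact set $K_0\subseteq X$ containing no periodic point of period at most $L$ is covered by at most $36L^2(n+1)^2$ open free sets.

*Proof:* By compactness, $K_0$ is a finite union of closed free sets $C_1,\dots,C_m$. Take $m$ minimal. By enlargement and (F1), assume that the multiplicity is at most $n+1$. Apply (F4) with $z=3L(n+1)$.

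For $\xi\in C_a$, let $S(\xi)$ be the set of indices $a'$ such that $\xi_j\in C_{a'}$ for some $1\le j\le L$. It has at most $L(n+1)$ elements and does not contain $a$. Since $Q>2L(n+1)$, there is $u\in\mathbb F_Q$ with

$$\pi_a(u)\ne\pi_{a'}(u)\qquad\text{for all }a'\in S(\xi).$$

For fixed $u$, this condition defines a relatively open subset of $C_a$. Shrink these subsets to a closed cover $(C_{a,u})_u$ of $C_a$.

The $Q^2$ sets $\bigcup_{a:\pi_a(u)=v}C_{a,u}$ cover $K_0$. They are free, because $\xi\in C_{a,u}$ and $\xi_j\in C_{a',u}$ with $1\le j\le L$ imply $\pi_a(u)\neq\pi_{a'}(u)$. Hence $m\le Q^2$ and $m\le4z^2$. Finally, enlarge the sets slightly. ∎

*Lemma 3:* Let $K,K_0\subseteq X$ be compact, and let $\mathcal U$ be an open cover of $K_0$. Assume that $\xi_0,\dots,\xi_N$ are distinct for every $\xi\in K$. Then there are a closed set $Z$ and finitely many pairwise disjoint closed sets, called *tiles*, such that:

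(i) each tile lies in a member of $\mathcal U$;

(ii) the tiles and $Z$ together cover $K_0$;

(iii) for each $\xi\in K$, at most $n$ of the points $\xi_0,\dots,\xi_N$ lie in $Z$.

*Proof:* Choose $\varrho>0$ so small that the points $\xi_0,\dots,\xi_N$ are more than $4\varrho$ apart for all $\xi\in K$, and every closed $2\varrho$-ball of $X$ centred in $K_0$ lies in a member of $\mathcal U$. Choose centres $c_1,\dots,c_m\in K_0$ whose $\varrho$-balls cover $K_0$.

For times $t_0,\dots,t_n\le N$ and distinct indices $i_0,\dots,i_n$, the map

$$\xi\mapsto\big(|\xi_{t_0}-c_{i_0}|,\dots,|\xi_{t_n}-c_{i_n}|\big)$$

is Lipschitz from a subset of $\mathbb R^n$ into $\mathbb R^{n+1}$. Its image has measure zero. We can therefore choose radii $\varrho_i\in(\varrho,2\varrho)$ so that no orbit segment $\xi_0,\dots,\xi_N$ with $\xi\in K$ meets $n+1$ of the spheres $\{|\zeta-c_i|=\varrho_i\}$. No such segment meets one sphere twice. Hence each segment visits the union of the spheres at most $n$ times.

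By compactness, the same holds for

$$Z:=\{\zeta\in X:\ \min_i\big||\zeta-c_i|-\varrho_i\big|\le\nu\}$$

when $\nu>0$ is small. Let the $i$-th tile consist of the points of $X$ with $|\zeta-c_i|\le\varrho_i-\nu$ and $|\zeta-c_{i'}|\ge\varrho_{i'}+\nu$ for all $i'<i$. ∎

The third lemma writes messages on the $\ell$ states that precede a visit to a set $B$. Say that two states *match* for a sensor if they lie in the closure of a common cell.

*Lemma 4:* Let $r,s\ge2$ and $\ell>s$, with $\ell\equiv1\pmod s$. Let $B\subseteq X$ be closed, with $B\cap f^{-j}(B)=\emptyset$ for $0<j<\ell$. Let $J_0,\dots,J_{n+1}$ be disjoint nonempty sets of integers strictly between $s$ and $\ell$, none divisible by $s$. We call these sets *fields*.

For each $i$, let $\mathcal F_i$ be a family of at most $(r^{|J_i|}-1)/|J_i|$ pairwise disjoint closed subsets of $B$. Give each $F\in\mathcal F_i$ an open neighbourhood $U_i(F)$.

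Then there is a sensor with $r$ symbols such that, whenever $\xi_j$ and $\eta_j$ match for all $0\le j<\ell$,

$$\xi_\ell\in F\in\mathcal F_i\quad\Longrightarrow\quad\eta_\ell\in U_i(F).\tag{5}$$

*Proof:* Use the alphabet $\{0,\dots,r-1\}$, and let the *weight* of a word be its number of letters different from $1$. By the pigeonhole principle, the members of $\mathcal F_i$ can be given distinct words, indexed by $J_i$, of one common positive weight.

Choose a closed neighbourhood $B'$ of $B$ with the same disjointness property. For each $i$, choose pairwise disjoint closed neighbourhoods $F'\subseteq B'\cap U_i(F)$ of the sets $F\in\mathcal F_i$. For $0\le j<\ell$, call $f^{-(\ell-j)}(B')$ *level $j$*. The levels are disjoint and closed, and $f$ maps each level except the last into the next one.

Define the sensor $g$ as follows.

- On the levels $0,\dots,s-1$, put $g=0$.
- For $j\in J_i$ and $F\in\mathcal F_i$, let $g$ on $f^{-(\ell-j)}(F')$ be the letter in position $j$ of the word of $F$.
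- Everywhere else, put $g=1$.

All cells except possibly $g^{-1}(1)$ are closed.

Suppose that $\xi_\ell\in F\in\mathcal F_i$. Then $g$ is constant near $\xi_j$ for $j<s$ and for $j\in J_i$. Matching therefore gives $g(\eta_j)=g(\xi_j)$ at each of these positions where $g(\xi_j)\ne1$.

In particular, $g(\eta_0)=\dots=g(\eta_{s-1})=0$, so $\eta$ lies on some level $j_0$. If $j_0>0$, the interval $[j_0,j_0+s-1]$ contains a positive multiple of $s$ that is at most $\ell-1$. On that level $g=1$, a contradiction. Hence $j_0=0$.

It follows that $\eta_\ell$ lies in the chosen neighbourhood of a member of $\mathcal F_i$ whose word agrees with that of $F$ wherever the latter differs from $1$. The two words have equal weight, so they coincide. Thus $\eta_\ell\in F'\subseteq U_i(F)$. ∎

### D. Distribution of the data rate

We now let each sensor describe its own share of a future orbit segment. The clock can fail near a visit to the set $Z$ of Lemma 3. Such visits are rare and can be foreseen from earlier states, so the missing information can be sent beforehand in short additional fields.

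*Proposition 1:* Let $r_1,\dots,r_p\ge2$ be integers with $\prod_kr_k>2^h$, and let $\varepsilon>0$. There is an integer $N$ with the following property. Put

$$M=N!,\qquad T=N+M,\qquad\sigma(\xi)=|\xi_T-\xi_N|.$$

For every $\gamma>0$ there are sensors with $r_1,\dots,r_p$ symbols for which (a) and (b) hold. Here $\xi\sim_k\eta$ means that $\xi_t$ and $\eta_t$ match for sensor $k$ at all times $0\le t\le N$.

(a) If $\sigma(\xi)\ge\gamma$, there is $k$ such that $\xi\sim_k\eta$ implies $|\xi_T-\eta_T|<\varepsilon$.

(b) For every $k$, if $\xi\sim_k\eta$ and $\sigma(\xi)\le\gamma$, then $\sigma(\eta)<2\Lambda^N\gamma$.

*Proof:* **1) Parameters.** Put $R=\sum_k\log r_k$. Choose $h'$ and an integer $s\ge2$ with $h<h'<(1-1/s)R$, and fix the covers (1). For a large $\ell\equiv1\pmod s$, define

$$L=\ell^2,\qquad c=36L^2(n+1)^2,\qquad b=2(c+3)L,\qquad E=b+\ell+1,$$

$$\Pi=(\ell+1)E,\qquad t^*=(n+3)\Pi,\qquad N=(2n+6)\Pi .$$

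All these numbers are polynomials in $\ell$. Split $[0,\ell]$ into nonempty intervals $I_1,\dots,I_p$ with $|I_k|\le(\ell+1)(\log r_k)/R+1$.

For sensor $k$, field $J_0$ will have to carry $C2^{h'|I_k|}$ messages. Each of the fields $J_1,\dots,J_{n+1}$ will have to carry

$$(1+N|\mathcal O_1|)^n(N+2)\tag{6}$$

messages. In Lemma 4, these requirements take $(h'/R)\ell+O(\log\ell)$ positions in total, while $(1-1/s)(\ell-1-s)$ positions are available. Fix $\ell$ so large that the fields fit for every $k$. This fixes $N$, $M$ and $T$, independently of $\gamma$.

**2) A local marking rule.** Call a sequence over $\{1,\dots,c\}$ *admissible* if equal letters are more than $L$ positions apart. In a two-sided admissible sequence, process the letters $1,\dots,c$ in turn. Select every occurrence of the current letter that has no previously selected position within distance $L$.

The gaps between selected positions lie between $L+1$ and $2L+1$. Every such length is a sum of terms $\ell$ and $\ell+1$. Subdivide each gap accordingly, by a rule depending only on its length, and *mark* all endpoints. Consecutive marks are then $\ell$ or $\ell+1$ apart.

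Whether a position is marked depends only on the letters within distance $(c+3)L=b/2$. Since $c>L$, every finite admissible word extends to a two-sided admissible sequence. Thus it is well defined whether the centre of an admissible word of length $b+1$ is marked.

**3) The clock.** Given $\gamma$, let $K=\{\xi:\sigma(\xi)\ge\gamma\}$. If $K$ is empty, the proposition is trivial. For $\xi\in K$, the points $\xi_0,\dots,\xi_N$ are distinct, because a repetition would give $\xi_{N+M}=\xi_N$.

Put $K_0=\bigcup_{t=0}^{t^*+b}f^t(K)$. Since $t^*+b+L\le N$, Lemma 2 covers $K_0$ by $c$ open free sets. Put $G=f^{T-t^*}$, and define open covers

$$\mathcal U_k=\{(G\circ f^{\min I_k})^{-1}(O):O\in\mathcal O_{|I_k|}\}.$$

Apply Lemma 3 to the common refinement of these $p$ covers and the cover by free sets. Assign to each tile a member of each $\mathcal U_k$ containing it, and a *colour* in $\{1,\dots,c\}$ naming a free set containing it. The colours along an orbit segment that stays in the tiles form an admissible word.

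Let $B$ consist of all $\zeta\in\bigcup_{t=0}^{t^*}f^t(K)$ such that $\zeta_0,\dots,\zeta_b$ lie in tiles and the centre of their colour word is marked. This set is closed. The spacing of the marks gives $B\cap f^{-j}(B)=\emptyset$ for $0<j<\ell$. It also gives, for $\xi\in K$ and $0\le t_1\le t^*-\ell$,

$$\xi_t\notin Z\ \text{ for all }t\in[t_1,t_1+\ell+b]\quad\Longrightarrow\quad\xi_t\in B\ \text{ for some }t\in[t_1,t_1+\ell].\tag{7}$$

**4) The messages.** For field $J_0$ of sensor $k$, associate with each $U\in\mathcal U_k$ the part of $B$ lying in tiles assigned to $U$, with $U$ as its neighbourhood. These parts are disjoint and closed, and they cover $B$.

The other fields are arranged in the same way for all sensors. They will report two things: a few future states, and whether the orbit becomes nearly periodic.

For the first purpose, let $A=[\Pi,(n+2)\Pi-1]$, and define

$$o(a)=\big(\lfloor a/(\ell+1)\rfloor\bmod E\big)-b\in[-b,\ell]\qquad(a\in A).$$

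A visit to $Z$ that lies $a$ steps ahead will trigger a report on the image under $G$ of the state $a+o(a)\ge0$ steps ahead.

For the second purpose, put $u_i(\zeta)=\Lambda^{-i}|\zeta_{i+M}-\zeta_i|$. This quantity is nonincreasing in $i$. The open sets

$$S_j=\{\zeta:\ u_{j-1}(\zeta)>\gamma,\ u_j(\zeta)<2\gamma\},\qquad0\le j\le N+1,$$

cover $X$, where a condition is omitted if its index lies outside $[0,N]$.

A *report* consists of a set $H\subseteq A$ with $|H|\le n$, a set $O_a\in\mathcal O_1$ for each $a\in H$, and an index $j\in[0,N+1]$. It is *valid* at $\zeta$ if

$$\zeta_a\notin Z\ \ (a\in A\setminus H),\qquad G(\zeta_{a+o(a)})\in O_a\ \ (a\in H),\qquad\zeta\in S_j.\tag{8}$$

Validity is an open condition, and (6) bounds the number of reports. Every $\zeta\in B$ has a valid report, by Lemma 3(iii) and $t^*+(n+2)\Pi\le N$.

Apply (F2) to this open cover of $B$, with $n+1$ families. Within each family, merge the sets assigned to the same report, and then shrink the resulting cover to closed sets. We obtain families $\mathcal F_1,\dots,\mathcal F_{n+1}$ of disjoint closed sets that together cover $B$. The neighbourhood of each set is the validity set of its report.

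Lemma 4 now supplies the sensors. By (5), if $\xi\sim_k\eta$ and $\xi_t\in B$ for some $\ell\le t\le t^*$, then

$$\xi_t,\eta_t\text{ lie in a common member of }\mathcal U_k\text{ and have a common valid report.}\tag{9}$$

**5) Proof of (a).** Let $\xi\in K$. Note that $\xi_T=G(\xi_{t^*})$.

Suppose first that the orbit avoids $Z$ during $[t^*-\ell,t^*+b]$. By (7), $\xi_t\in B$ for some $t\in[t^*-\ell,t^*]$. Choose $k$ with $t^*-t\in I_k$. For $\xi\sim_k\eta$, the first part of (9) and (1) give $|\xi_T-\eta_T|<\varepsilon$.

Suppose instead that $\xi_{t'}\in Z$ for some $t'\in[t^*-\ell,t^*+b]$. The solutions $a\in A$ of $o(a)=t^*-t'$ form $n+1$ runs of $\ell+1$ consecutive integers, spaced $\Pi$ apart. The times $t'-a$ therefore form $n+1$ intervals $[t_1,t_1+\ell]$, all contained in $[\ell,t^*]$.

The extended intervals $[t_1,t_1+\ell+b]$ have $E\le\Pi$ elements, so they are disjoint. By Lemma 3(iii), one of them contains no visit to $Z$. Thus (7) gives $a\in A$ and $t=t'-a$ with

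$$\xi_t\in B,\qquad t+a+o(a)=t^*.$$

For any $k$ and any $\eta\sim_k\xi$, take the common report in (9). Since $\xi_{t+a}\in Z$, condition (8) forces $a\in H$. Both $\xi_T$ and $\eta_T$ then lie in $O_a$, which proves (a).

In both cases we have also shown that the orbit of every point of $K$ visits $B$ at some time in $[\ell,t^*]$.

**6) Proof of (b).** Let $\xi\sim_k\eta$ and $\sigma(\xi)\le\gamma$. If $\eta\notin K$, there is nothing to prove. Otherwise $\eta_t\in B$ for some $t\in[\ell,t^*]$. The relation $\sim_k$ is symmetric, so (9) places $\xi_t$ and $\eta_t$ in a common $S_j$.

Put $i=N-t$. Then $u_i(\xi_t)=\Lambda^{-i}\sigma(\xi)\le\gamma$, and monotonicity forces $i\ge j$. Consequently,

$$\sigma(\eta)=\Lambda^iu_i(\eta_t)\le\Lambda^iu_j(\eta_t)<2\Lambda^N\gamma.\qquad∎$$

### E. General decomposition rule

Proposition 1 locates the state unless the trajectory is nearly periodic. During a nearly periodic phase, Lemma 1 preserves the accuracy that was available when the phase began. Combining the two gives the main result.

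*Theorem 2:* Let $f$ be a Lipschitz self-map of a compact set $X\subset\mathbb R^n$, with topological entropy $h$ and $d=\max_j\dim\operatorname{Fix}(f^j)$, as in Section II-B. For all positive integers $r_1,\dots,r_p$ with $\prod_kr_k>2^h$, the sizes

$$q_k=\kappa(d)\,r_k,\qquad k=1,\dots,p,$$

are sufficient. Moreover, for each $\varepsilon$, the sensors and $\delta$ in Definition 1 can be chosen so that at every time at least one local estimate lies within $\varepsilon$ of the true state.

*Proof:* Sensors with $r_k=1$ can be ignored, so assume that all $r_k\ge2$. Fix $\varepsilon>0$. Obtain $N,M,T$ from Proposition 1 with accuracy $\varepsilon/2$.

Apply Lemma 1 to $Y=\operatorname{Fix}(f^M)$ and $\varepsilon$, obtaining $\{C_a\}$ and $\beta$. Let $g_0(\xi)$ be the index of a set $C_a$ nearest to $\xi$. If $Y$ is empty, let $g_0$ be constant and $\beta=1$. By compactness, there is $0<\mu\le\beta/4$ such that

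$$|f^M(\xi)-\xi|\le2\mu\quad\Longrightarrow\quad\operatorname{dist}(\xi,Y)\le\beta/4.\tag{10}$$

For empty $Y$, this means that the premise never holds. Put $\gamma=\mu/(2\Lambda^N)$, and let $g'_k$ be the sensors of Proposition 1. We use the sensors

$$g_k=(g'_k,g_0),$$

which have at most $\kappa(d)r_k$ symbols.

Call a $\delta$-trajectory $y$ a *$k$-companion* of $x$ up to time $t$ if, at every time up to $t$, the two have a common possible reading of $g_k$. For sufficiently small $\delta$, the following statements hold for all $\delta$-trajectories $x$ and all $t\ge T$.

(A) If $|x(t)-x(t-M)|\ge\gamma$, there is $k$ such that every $k$-companion $y$ up to time $t$ satisfies $|x(t)-y(t)|<\varepsilon/2$.

(B) If $|x(t)-x(t-M)|\le\gamma$, then every $k$-companion $y$ up to time $t$, for any $k$, satisfies $|y(t)-y(t-M)|<\mu$.

To see this, suppose that there are counterexamples with $\delta\to0$. For (A), take one offending companion for each $k$. Along a subsequence, the segments on $[t-T,t]$ converge to exact orbit segments. Common possible readings become matching states for $g_k'$ in the limit. The limits contradict part (a) or part (b) of Proposition 1, respectively.

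Decrease $\delta$ further to ensure three conditions. First, $\delta\le\beta/4$. Second, every $\delta$-trajectory satisfies $|y(t)-f^M(y(t-M))|\le\mu$ for $t\ge M$. Third, any two $\delta$-trajectories starting within $\delta$ of each other stay within $\varepsilon/2$ up to time $T$.

Now let $x$ start in a set $X_0$ of diameter at most $\delta$, and fix $t$. Let $t'=t-iM$, where $i\ge0$ is least such that

$$t'<T\qquad\text{or}\qquad|x(t')-x(t'-M)|\ge\gamma.$$

Since $T\ge M$, we have $t'\ge0$. By (A) or by the third condition on $\delta$, there is $k$ such that every $k$-companion $y$ up to time $t$ that starts in $X_0$ satisfies $|x(t')-y(t')|\le\varepsilon/2$. Fix such a companion.

Consider a time $\tau\in\{t'+M,t'+2M,\dots,t\}$. By the minimality of $i$ and by (B), both trajectories move less than $\mu$ between the times $\tau-M$ and $\tau$. The second condition on $\delta$ and (10) put $x(\tau-M)$ and $y(\tau-M)$ within $\beta/4$ of $Y$. Hence $x(\tau)$ and $y(\tau)$ lie within $\beta/2$ of $Y$.

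These two points have a common possible reading $a$ of $g_0$. On the closure of $g_0^{-1}(a)$, the distance to $C_a$ equals the distance to $Y$. Both points therefore lie within $\beta/2+2\delta\le\beta$ of $C_a$.

The two trajectories, sampled at the times $t',t'+M,\dots,t$, thus satisfy the hypotheses of Lemma 1. It follows that $|x(t)-y(t)|<\varepsilon$. Every point of $\chi_k(v_k|_{[0,t]})$ is the endpoint of such a companion, which completes the proof. ∎

Predictions inherit the bound. The one-step prediction of the accurate local estimator lies within $\Lambda\varepsilon+2\delta$ of $x(t+1)$.

*Corollary 1:* Suppose, in addition, that $\operatorname{Fix}(f^j)$ is totally disconnected for every $j$. Then $(q_1,\dots,q_p)$ is sufficient if $\prod_kq_k>2^h$, and it is not sufficient if $\prod_kq_k<2^h$.

*Proof:* Here $d=0$ and $\kappa(d)=1$. Apply Theorems 1 and 2. ∎

For these systems, the critical rate is the one known for a single coder with memory and a clock. Removing the memory, splitting the sensor, and restricting the fusion to an intersection do not raise it. The hypothesis holds whenever there are at most countably many periodic points. For a flow with at most countably many equilibria and closed orbits, it holds for all but countably many sampling times.

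*Example 3:* The torus map $(\xi^1,\xi^2)\mapsto(2\xi^1+\xi^2,\ \xi^1+\xi^2)$ has $2^h=(3+\sqrt5)/2\approx2.618$ and finitely many points of each period. Embed the torus smoothly in $\mathbb R^4$. One ternary sensor is sufficient, and so are two binary sensors whose estimates are intersected. One binary sensor is not sufficient. ∎

## IV. Conclusions

For an autonomous Lipschitz system on a compact subset of $\mathbb R^n$, let $q^*$ be the least common alphabet size that is sufficient for $p$ memoryless sensors. Theorems 1 and 2 give

$$\max\Big\{2^{h/p},\ 1+\max_{j\ge1}\frac{\dim\operatorname{Fix}(f^j)}{jp}\Big\}\ \le\ q^*\ \le\ \kappa(d)\big(\lfloor2^{h/p}\rfloor+1\big).$$

For $d=0$, this determines $q^*$ unless $2^{h/p}$ is an integer, in which case two values remain. For $d>0$, the cost beyond the entropy share is $O(\log(d+1))$ bits per sensor. Example 2 shows that this order cannot be improved for fixed $p$.

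These results concern the number of symbols. The sensors depend on the accuracy, their cells may be intricate, and we give no quantitative lower bound on the admissible disturbance. Systems with inputs or discontinuous resets are not covered. It remains open whether the exponent six can be lowered to one, and whether the upper bound can be expressed through the ratios $\dim\operatorname{Fix}(f^j)/j$ that appear in the lower bound.
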